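# When Is a Learned Task Relation Real? A Sharp √3/2 Threshold for the Trace Plus a Convex Sparsity Penalty

Claude

*Autonomous unpublished manuscript*

**Highlights**

- We ask when a convex task-covariance penalty avoids relating two uncorrelated tasks.
- For the trace plus a symmetric convex sparsity penalty on at least four tasks, this forces the method to miss every isolated correlation up to √3/2. The constant is sharp.
- We also settle the question for smooth additive penalties and for spectral penalties.

## Abstract

Relationship learning fits a task covariance Ω to the Gram matrix S of the shared parameters and reads the nonzero entries of Ω as relations. Call a penalty *sound* if, for every positive definite S, a zero of S gives a zero of Ω. We first consider the trace plus any finite convex function of the off-diagonal magnitudes. If such a penalty is sound, then any four tasks contain a pair whose relation is missed, when that pair alone is correlated, at all correlations up to √3/2. The ℓ₁ penalty with off-diagonal weight √3/2 is sound for every number of tasks, so the constant is sharp. For tasks of equal norm, the critical ℓ₁ weight over all numbers of tasks is 4/5. With at least three tasks, no sign-invariant convex penalty that is C³ and additive over blocks is sound. A convex spectral penalty is sound exactly when Ω is always a combination of I and S. We give one that recovers the zero pattern of S exactly.

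*Keywords:* Multi-task Learning, Relationship Learning, Sparse Learning

## 1. Introduction

Multi-task learning (MTL) is often asked to explain which tasks are related as well as to predict. A standard approach learns a task covariance Ω together with the parameters [2, 3, 4]. Chang et al. [1] split the parameters as W = H + P into shared and exclusive parts. They attach Ω to H alone and call it the informative relationship matrix. They penalize its ℓ₁ norm, interpret its zeros as unrelated tasks, and compare it with a sparse true covariance.

This interpretation presumes that Ω inherits the zero pattern of the Gram matrix of H. However, Ω is a nonlinear function of that matrix. Under a trace penalty it is the square root, which usually fills in zeros. A sparsity penalty can remove such false relations, but it removes true ones too. We therefore ask: **how much sensitivity must a convex method give up in order never to report a false relation?**

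Our contributions concern positive definite Gram matrices.

- For the trace plus any convex sparsity penalty on at least four tasks, we prove a barrier at correlation √3/2. We also show that no such penalty lets a zero of Ω certify that two tasks are uncorrelated.
- We show that a weighted ℓ₁ penalty attains the barrier, and we find its critical weight 4/5 for tasks of equal norm.
- We rule out smooth additive penalties, characterize the sound spectral penalties, and construct a convex penalty with exact pattern recovery.

**Notations:** There are m tasks and d features, and H = [h₁, …, h_m] ∈ ℝ^{d×m}. We write off(A) for A with its diagonal set to zero, $E_{ij}=e_ie_j^T+e_je_i^T$, and $\rho_{ij}=S_{ij}/\sqrt{S_{ii}S_{jj}}$. Matrices carry the trace inner product, and |x| is the Euclidean norm of a vector.

## 2. Related work

### 2.1. Multi-task relationship learning

Trace [2], Frobenius [6] and other spectral penalties [7, 8] fit into the convex framework of [9]. Zhang and Yang [3] use the ℓ₁ norm of Ω, and [1] adopts this choice.

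The closest work is that of Ciliberto, Rosasco and Villa [4]. They mix the trace with the ℓ₁ norm and report support recovery in simulations. The same mixture appears earlier in dictionary learning, in Bach, Mairal and Ponce [5]. They also observe that the pure ℓ₁ decomposition norm reduces to a sum of Euclidean norms, which is the counterpart of the case γ = 1 below. The dual viewpoint of Gram matrices with bounded entries is developed in [10].

We know of no earlier result that determines which of these penalties preserve zeros.

### 2.2. Sparse structure learning

Meinshausen [11] gives a four-variable example in which the graphical Lasso selects the wrong graph. Ravikumar et al. [12] give incoherence conditions under which it succeeds. These results concern one estimator and the precision matrix. Ours concern the covariance step of MTL, and our impossibility results hold for whole families of penalties.

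## 3. Methods

### 3.1. The covariance step

Consider the model of [1] with a general penalty R:

$$\min_{H,P,\Omega}\ \mathcal L(H+P)+\lambda_1\operatorname{tr}(H\Omega^{-1}H^T)+\lambda_2\|P\|_{1,2}+\lambda_3R(\Omega).$$

Whatever the loss, the covariance at a solution is

$$\hat\Omega(S)=\arg\min_{\Omega\succ0}\ \operatorname{tr}(S\Omega^{-1})+R(\Omega),\qquad S=(\lambda_1/\lambda_3)H^TH. \tag{1}$$

We study (1) for S ≻ 0.

**Definition 1.** R is *sound* if $S_{ij}=0$ implies $\hat\Omega(S)_{ij}=0$ for all S ≻ 0 and i ≠ j. It is *complete* if the converse implication always holds.

### 3.2. Three families of penalties

**Sparsity penalties.** These have the form

$$R(\Omega)=\operatorname{tr}\Omega+\nu(\operatorname{off}\Omega), \tag{2}$$

where ν is finite, convex, and depends only on the magnitudes of the entries. Examples are weighted ℓ₁, ℓ_p, elastic net, group Lasso and exclusive Lasso. The *threshold* of a pair is

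$$\gamma_{ij}=\lim_{t\downarrow0}\frac{\nu(tE_{ij})-\nu(0)}{2t}.$$

The weighted ℓ₁ penalty $R_\gamma=\operatorname{tr}\Omega+\gamma\sum_{i\ne j}|\Omega_{ij}|$ has all thresholds equal to γ.

**Smooth additive penalties.** Here R is C³ on the positive definite cone. For every split of the tasks into two groups, R on block-diagonal matrices is a sum of one function of each block.

**Spectral penalties.** Here $R(Q\Omega Q^T)=R(\Omega)$ for all orthogonal Q. The value +∞ is allowed, so constraints are included.

## 4. Properties

### 4.1. Basic Assumption

**Assumption 1.** R is convex, $R(D\Omega D)=R(\Omega)$ for every diagonal sign matrix D, and (1) has a minimizer for every S ≻ 0.

The minimizer is unique, because $\operatorname{tr}(S\Omega^{-1})$ is strictly convex. Sign invariance and uniqueness imply that a block-diagonal S gives a block-diagonal $\hat\Omega(S)$. False relations can therefore occur only inside a connected group of tasks. Taking S = S′ ⊕ I also shows that, in the first two families, soundness passes to every subset of the tasks.

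### 4.2. Theoretical Analysis

Call a pair *isolated* if $S_{ij}$ and $S_{ji}$ are the only nonzero off-diagonal entries of S. Lemma 1 below shows that (2) reports an isolated pair exactly when $|\rho_{ij}|>\gamma_{ij}$.

**Theorem 1.** *Let R have the form (2).*

*(a) If m ≥ 4 and R is sound, then among any four tasks there is a pair with $\gamma_{ij}\ge\sqrt3/2$. In particular, a sound R that treats the tasks symmetrically misses every isolated pair with $|\rho_{ij}|\le\sqrt3/2$.*

*(b) If m ≥ 3, then R is not complete.*

**Theorem 2.** *Let γ > 0 and $R=R_\gamma$.*

*(a) For γ ≥ 1, $\hat\Omega(S)$ is diagonal for every S ≻ 0. For 1/2 ≤ γ < 1 and every m,*

$$\hat\Omega_{ij}\neq0\ \Longrightarrow\ \operatorname{sign}(\hat\Omega_{ij})\,\rho_{ij}>4\gamma^3-3\gamma. \tag{3}$$

*For m ≥ 4, $R_\gamma$ is sound if and only if $\gamma\ge\sqrt3/2$.*

*(b) Restricted to matrices S with constant diagonal, $R_\gamma$ is sound for every m if and only if γ ≥ 4/5.*

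**Theorem 3.** *For m ≥ 3, no smooth additive penalty satisfying Assumption 1 is sound.*

**Theorem 4.** *Let m ≥ 3 and let R be a spectral penalty satisfying Assumption 1.*

*(a) R is sound if and only if $\hat\Omega(S)\in\operatorname{span}\{I,S\}$ for every S ≻ 0.*

*(b) If R is sound and the largest eigenvalue of S is simple, then the eigenvalues $\omega_1\ge\dots\ge\omega_m$ of $\hat\Omega(S)$ satisfy $\omega_2<2\omega_m$.*

*(c) The set*

$$\mathcal O=\{\Omega\succ0:\ \log\det\Omega+\operatorname{tr}\Omega^{-1}\le m+\log4-1\}$$

*is convex. Its indicator function gives $\hat\Omega(S)=I+S/\theta(S)$ with θ(S) > 0. This penalty is sound and complete, and it shows that the constant 2 in (b) cannot be lowered.*

### 4.3. Proof of Theorem 1

For a penalty (2), call (Ω, Z) a *certificate* if Ω ≻ 0, I + Z ≻ 0 and $Z\in\partial\nu(\operatorname{off}\Omega)$. Subgradients Z are symmetric with zero diagonal.

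**Lemma 1.** *A penalty (2) satisfies Assumption 1 and has the following properties.*

*(i) $\Omega=\hat\Omega(S)$ if and only if $S=\Omega(I+Z)\Omega$ for a certificate (Ω, Z). If $S=H^TH$, the columns $x_i$ of $H\Omega^{-1}$ then satisfy*

$$|x_i|=1,\qquad \langle x_i,x_j\rangle=Z_{ij}\ \ (i\ne j),\qquad h_i=\sum_k\Omega_{ik}x_k. \tag{4}$$

*(ii) We have $\Omega_{ij}Z_{ij}\ge0$ and $\Omega_{ii}\le|h_i|$. The map $\hat\Omega$ is continuous.*

*(iii) Every $Z\in\partial\nu(0)$ has $|Z_{ij}|\le\gamma_{ij}$, and $sE_{ij}\in\partial\nu(0)$ whenever $|s|\le\gamma_{ij}$. An isolated pair is reported exactly when $|\rho_{ij}|>\gamma_{ij}$.*

*Proof.* Averaging over sign changes of entries and using convexity gives

$$\nu(A)\ge\nu(A_{ij}E_{ij})\ge\nu(0)+2\gamma_{ij}|A_{ij}|\ge\nu(0). \tag{5}$$

So the objective in (1) blows up both at infinity and at the boundary of the cone, and a minimizer exists. The optimality condition is $\Omega^{-1}S\Omega^{-1}=I+Z$, which proves (i).

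Flipping the sign of $\Omega_{ij}$ leaves ν unchanged, so the subgradient inequality gives $\Omega_{ij}Z_{ij}\ge0$. Hence $\langle h_i,x_i\rangle=\Omega_{ii}+\sum_{k\ne i}\Omega_{ik}Z_{ik}\ge\Omega_{ii}$. If $S_n\to S\succ0$, the certificates of $S_n$ are therefore bounded. The graph of ∂ν is closed, so every limit point is a certificate for S. Uniqueness gives continuity.

The first claim of (iii) follows from the definition of $\gamma_{ij}$, and the second from (5). By (i), $\hat\Omega(S)$ is diagonal exactly when the off-diagonal part of the correlation matrix of S lies in ∂ν(0). This gives the last claim. ∎

A certificate remains a certificate when we raise diagonal entries of Ω. We use this freedom to show that soundness also controls signs.

**Lemma 2.** *If (2) is sound, then $\hat\Omega(S)_{ij}\ne0$ implies $S_{ij}\hat\Omega(S)_{ij}>0$.*

*Proof.* After changing the sign of task j if necessary, we have a certificate (Ω, Z) with $\Omega_{ij}>0$, and so $Z_{ij}\ge0$. By soundness, $S_{ij}$ cannot vanish along a continuous path of certificates with $\Omega_{ij}>0$. It suffices to find such a path that ends with $S_{ij}>0$.

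Let A = off Ω and $E=E_{ij}$. We use Minty's parametrization [13]. For s ≥ 0 put

$$A_s=\operatorname{prox}_\nu(A+Z+sE),\qquad Z_s=A+Z+sE-A_s\in\partial\nu(A_s).$$

This path is continuous and starts at (A, Z). The differences $A_s-A$ and $Z_s-Z$ sum to sE, and their inner product is nonnegative by monotonicity of ∂ν. Hence

$$\|A_s-A\|_F^2\le s\langle E,A_s-A\rangle,\qquad \|Z_s-Z\|_F^2\le s\langle E,Z_s-Z\rangle.$$

Thus $(A_s)_{ij}\ge A_{ij}>0$, and either $Z_s=Z$ or $(Z_s)_{ij}>0$.

Suppose $Z_s\neq Z$ for some s. Choose such an $s_1$ close enough to the infimum of these values that $I+Z_s\succ0$ on $[0,s_1]$. Raise the diagonal of Ω to tI with t large, and then follow $(tI+A_s,Z_s)$ up to $s_1$. At the end, $S_{ij}=t^2(Z_{s_1})_{ij}+O(t)>0$.

Otherwise $Z_s=Z$ and $A_s=A+sE$ for all s. Follow the certificates $(\Omega+s(2I+E),Z)$. Then $S_{ij}=s^2(5Z_{ij}+4)+O(s)$, which is positive for large s. ∎

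**Proof of Theorem 1(a).** We may take m = 4. Suppose that R is sound and that $\alpha=\arccos(\max\gamma_{ij})>30^\circ$.

*Step 1: some threshold is positive.* Otherwise ∂ν(0) = {0}. By Lemma 1, $\hat\Omega(\lambda^2B^2)/\lambda\to B$ as λ ↓ 0, for every B ≻ 0. Take

$$B=\begin{pmatrix}2&-1&2\\-1&2&2\\2&2&9\end{pmatrix}\oplus(1).$$

This matrix is positive definite, with $(B^2)_{12}=0$ and $B_{12}\neq0$, which contradicts soundness. So we may relabel the tasks to have $\gamma_{34}>0$.

*Step 2: two large tasks and two small ones.* Choose a small δ > 0 with $\sin2\delta<\gamma_{34}$ and $90^\circ+2\delta<\min(3\alpha,180^\circ)$. In the plane, put

$$u_1=(1,0),\quad u_2=(0,1),\quad u_3=(\cos\delta,-\sin\delta),\quad u_4=(-\sin\delta,\cos\delta).$$

Let $H_n\in\mathbb R^{6\times4}$ have top block $[u_1,u_2,nu_3,nu_4]$ and bottom block $n^{-1}I_4$. We regard the plane as the first two coordinates of ℝ⁶. Set

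$$S_n=n^{-4}H_n^TH_n,\qquad \Omega_n=n^2\hat\Omega(S_n),$$

and let $Z_n$ be the associated subgradient. Then (4) holds for $H_n$ and $\Omega_n$.

The (1,2) entry of $S_n$ is zero, and its (1,4), (2,3) and (3,4) entries are negative. By soundness and Lemma 2,

$$(\Omega_n)_{12}=0,\qquad (\Omega_n)_{14},\ (\Omega_n)_{23},\ (\Omega_n)_{34}\le0. \tag{6}$$

Lemma 1(ii) gives $\Omega_n=O(n)$, so $\hat\Omega(S_n)\to0$. Pass to a subsequence along which the unit vectors in (4) converge to $x_1,\dots,x_4$. Then $Z_n\to Z\in\partial\nu(0)$, and Lemma 1(iii) shows that

$$\text{any two of }x_1,\dots,x_4\text{ are at an angle in }[\alpha,180^\circ-\alpha]. \tag{7}$$

The entries $(\Omega_n)_{11}$ and $(\Omega_n)_{22}$ are bounded. By (7), $x_3$ and $x_4$ are linearly independent. So (4) and (6) show that the whole first two rows of $\Omega_n$ are bounded. Along a further subsequence, these rows converge to numbers $\Omega_{ik}$, and $(\Omega_n)_{kl}/n\to b_{kl}$ for k, l ∈ {3,4}.

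*Step 3: $x_3=u_3$ and $x_4=u_4$.* Dividing (4) by n gives

$$u_3=b_{33}x_3+b_{34}x_4,\qquad u_4=b_{34}x_3+b_{44}x_4,$$

with $b_{33},b_{44}\ge0\ge b_{34}$.

Suppose $b_{34}<0$. Since $-\gamma_{34}E_{34}\in\partial\nu(0)$, monotonicity gives

$$\langle Z_n+\gamma_{34}E_{34},\operatorname{off}\Omega_n\rangle\ge0.$$

Dividing by n and taking the limit yields $Z_{34}\le-\gamma_{34}$. Now $u_3$ and $-u_4$ both lie in the cone generated by $x_3$ and $-x_4$, whose opening is at most $\arccos\gamma_{34}$. So $\sin2\delta=\langle u_3,-u_4\rangle\ge\gamma_{34}$, a contradiction. Hence $b_{34}=0$, and the claim follows.

*Step 4: $x_1$ and $x_2$ lie on the arc from $u_3$ to $u_4$.* We have $u_1=pu_3+qu_4$ with p, q > 0. By (4) and (6),

$$\Omega_{11}x_1=(p-\Omega_{13})u_3+(q-\Omega_{14})u_4,\qquad q-\Omega_{14}>0.$$

Therefore $\Omega_{11}>0$, and $x_1$ lies in the plane, on the same side of the line $\mathbb Ru_3$ as $u_4$.

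If $\Omega_{13}\le0$, both coefficients are positive and $x_1$ lies on the arc. If $\Omega_{13}>0$, Lemma 1(ii) gives $\langle x_1,u_3\rangle\ge0$. Since the arc is longer than 90°, it again contains $x_1$. The same argument applies to $x_2$.

All four vectors lie on an arc of length 90° + 2δ. By (7), $3\alpha\le90^\circ+2\delta$, contrary to the choice of δ. ∎

**Proof of Theorem 1(b).** If some $\gamma_{ij}>0$, an isolated pair with $0<|\rho_{ij}|\le\gamma_{ij}$ is missed.

Otherwise ∂ν(0) = {0}. Take B ≻ 0 with $B_{12}=0\ne(B^2)_{12}$, and choose $Z_\lambda\in\partial\nu(\lambda\operatorname{off}B)$. Then $Z_\lambda\to0$ as λ ↓ 0. For small λ, the certificate $(\lambda B,Z_\lambda)$ has $\Omega_{12}=0$ and $S_{12}\neq0$. ∎

### 4.4. Proof of Theorem 2

For $R_\gamma$, the subgradient condition says that $|Z_{ij}|\le\gamma$, with $Z_{ij}=\gamma\operatorname{sign}\Omega_{ij}$ whenever $\Omega_{ij}\ne0$. Put $c_i=\sum_{k\ne i}|\Omega_{ik}|$. From (4),

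$$\langle h_i,x_i\rangle=\Omega_{ii}+\gamma c_i,\qquad |h_i|\le\Omega_{ii}+c_i. \tag{8}$$

**(a)** Since I + Z ≻ 0, we have $|Z_{ij}|<1$. So Ω is diagonal when γ ≥ 1.

Let 1/2 ≤ γ < 1 and α = arccos γ. By (8), $\langle h_i,x_i\rangle>\gamma|h_i|$, so the angle between $h_i$ and $x_i$ is less than α. If $\Omega_{ij}\ne0$ has sign σ, the angle between $x_i$ and $\sigma x_j$ equals α. The angle between $h_i$ and $\sigma h_j$ is therefore less than 3α.

Since $\cos3\alpha=4\gamma^3-3\gamma$, this is (3). The bound is nonnegative for $\gamma\ge\sqrt3/2$, which gives soundness. Theorem 1(a) gives the converse.

**(b) Sufficiency.** Let 4/5 ≤ γ < 1, and scale S so that every $|h_i|=1$. Write $\omega=\Omega_{ii}$, $c=c_i$ and $q=\sum_{k\ne i}\Omega_{ik}^2$. Expanding (4) gives

$$|h_i|^2\le\omega^2+2\gamma\omega c+\gamma c^2+(1-\gamma)q.$$

Together with (8), this yields

$$\langle h_i,x_i\rangle^2-\gamma|h_i|^2\ \ge\ (1-\gamma)(\omega^2+2\gamma\omega c-\gamma q). \tag{9}$$

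By (8), every absolute row sum of Ω is at most 1/γ. Hence $\Omega\preceq I/\gamma$ and $\gamma q<\gamma(\Omega^2)_{ii}\le\omega$. Also $\omega+2\gamma c\ge\omega+c\ge1$. So the right side of (9) is positive.

The angle between $h_i$ and $x_i$ is thus less than $\beta=\arccos\sqrt\gamma$. A reported pair is then, up to sign, at an angle less than 2β + α. Finally, 2β + α ≤ 90° is equivalent to $2\gamma-1\ge\sqrt{1-\gamma^2}$, that is, to γ ≥ 4/5.

**(b) Necessity.** Let 0 < γ < 4/5 and $\beta=\arccos\sqrt\gamma$. Take groups B ∋ 1 and B′ ∋ 2 of k tasks each, and unit vectors e, e′ at angle 90° + δ. Define unit vectors as follows:

- $y_1$ is e rotated through β towards e′, and $y_2$ is e′ rotated through β towards e.
- Every other task in B has $y_i=\sqrt\gamma\,e+\sqrt{1-\gamma}\,z_i$, and every other task in B′ has the same form with e′. All the $z_i$ are orthonormal and orthogonal to e and e′.

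Inner products within a group equal γ. Across the groups they equal $\mu=\sin(2\beta-\delta)$ for the pair (1,2), $\sqrt\gamma\sin(\beta-\delta)$ for pairs containing exactly one of these two tasks, and $-\gamma\sin\delta$ otherwise.

At δ = 0 these values are μ, μ/2 and 0, with $\mu=2\sqrt{\gamma(1-\gamma)}>\gamma$. Fix a small δ > 0 for which μ still exceeds γ and is the largest in magnitude.

Multiply the cross-group entries of this Gram matrix by γ/μ, and call the result I + Z. It is a proper convex combination of the Gram matrix and its positive definite block-diagonal part, so I + Z ≻ 0. Moreover $|Z_{ij}|\le\gamma$, with $Z_{ij}=\gamma$ within the groups and at (1,2). With J the all-ones matrix, put

$$\Omega_t=(J_B\oplus J_{B'})+I+E_{12}+t(e_1e_1^T+e_2e_2^T),\qquad t\ge1.$$

Each $(\Omega_t,Z)$ is a certificate. At t = 1,

$$S_{12}=-k^2(\gamma^2/\mu)\sin\delta+O(k),$$

which is negative for large k. Fix such a k. As t → ∞, $S_{12}\to+\infty$. So for some t we have $S_{12}=0$, while $\Omega_{12}=1$.

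It remains to equalize the norms. By symmetry $|h_1|=|h_2|$. Put $v=\sum_{l\in B}x_l$. For i ∈ B∖{1},

$$|h_1|^2-|h_i|^2=2t\langle v,x_1\rangle+2\langle v,x_2\rangle+|(1+t)x_1+x_2|^2-1>0,$$

because $\langle v,x_1\rangle\ge k\gamma\ge|\langle v,x_2\rangle|$. The same holds in B′. Raising $\Omega_{ii}$ changes only $h_i$. We can therefore raise these entries until all norms equal $|h_1|$, and $S_{12}$ stays zero. ∎

### 4.5. Proof of Theorem 3

We may take m = 3. Suppose R is sound. On diagonal matrices, $R=\sum_if_i(\omega_i)$ with each $f_i$ convex. The solution for S = I is diagonal and has $f_i'>0$. By convexity, each $f_i'$ is bounded below by a positive constant on a half-line. We work in the product of these half-lines, and put $p_i=\omega_if_i'(\omega_i)$.

Write $x=\Omega_{23}$, $y=\Omega_{13}$, $z=\Omega_{12}$ and $r=|(x,y,z)|$. Sign invariance gives

$$R=\sum_if_i(\omega_i)+a_1x^2+a_2y^2+a_3z^2+2cxyz+o(r^3),$$

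with coefficients depending on ω. Convexity gives $a_i\ge0$, and additivity shows that $a_i$ does not depend on $\omega_i$. For {i,j,l} = {1,2,3}, define

$$\theta_l=a_l\omega_i\omega_j+p_i+p_j>0.$$

Then $\theta_l$ does not depend on $\omega_l$.

For small r the gradient M = ∇R(Ω) is positive definite, and $\Omega=\hat\Omega(S)$ for S = ΩMΩ. We have $M_{ii}=f_i'+O(r^2)$ and $M_{12}=a_3z+cxy+o(r^2)$, and similarly for the other entries. Multiplying out,

$$S_{12}=\theta_3z+\kappa xy+o(r^2),\qquad \kappa=c\omega_1\omega_2+f_3'+a_2\omega_1+a_1\omega_2.$$

Suppose κ ≠ 0, and take x = y = t small. Then $S_{12}$ changes sign as z moves from $-\kappa t^2/(2\theta_3)$ to $-2\kappa t^2/\theta_3$. This gives $S_{12}=0$ with z ≠ 0, contradicting soundness. Hence

$$0=\kappa\omega_3=c\omega_1\omega_2\omega_3+\theta_1+\theta_2-(p_1+p_2+p_3).$$

The same identity holds for the other two pairs, so $\theta_1=\theta_2=\theta_3$. The common value depends on none of the $\omega_l$, and so it is constant. But $\theta_3\ge\omega_1f_1'(\omega_1)\to\infty$ as $\omega_1\to\infty$, a contradiction. ∎

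### 4.6. Proof of Theorem 4

**(a)** By uniqueness, $\hat\Omega(QSQ^T)=Q\hat\Omega(S)Q^T$. Also, S = diag(s) gives $\hat\Omega=\operatorname{diag}(\omega)$ for some vector ω.

Let w ≠ 0 be orthogonal to the all-ones vector **1** and to s. The vectors $(\sqrt{|w_k|})_k$ and $(\operatorname{sign}(w_k)\sqrt{|w_k|})_k$ are orthogonal. Normalize them and use them as the first two rows of an orthogonal Q. Then $(QSQ^T)_{12}=0$, so soundness gives ⟨w, ω⟩ = 0. Thus ω ∈ span{**1**, s}. The converse is immediate.

**(b)** Write $\omega_k=a+bs_k$, where $s_1>s_2\ge\dots\ge s_m$. Exchanging $\omega_1$ and $\omega_2$ leaves R unchanged and cannot improve (1), so b ≥ 0. The case b = 0 is trivial.

If b > 0, replacing $(\omega_1,\omega_2)$ by $(\omega_1-t,\omega_2+t)$ for small t > 0 does not increase R, by symmetry and convexity. Optimality then gives $s_1/\omega_1^2\ge s_2/\omega_2^2$. This rearranges to $a\ge b\sqrt{s_1s_2}$. Hence $\omega_2\le2a<2\omega_m$.

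**(c)** Let $\varphi(x)=\log(1+x)-x/(1+x)$ for x > −1. Then

$$\varphi'=\frac{x}{(1+x)^2},\qquad \varphi''=\frac{1-x}{(1+x)^3},\qquad 2\varphi(1)=\log4-1.$$

A matrix with eigenvalues $1+x_i$ lies in 𝒪 exactly when $\Phi(x)=\sum_i\varphi(x_i)\le2\varphi(1)$. A spectral set is convex when its set of eigenvalue vectors is convex [14].

Since Φ increases strictly along rays from 0, it suffices to show that {Φ ≤ c} is convex for 0 < c < 2φ(1), and then take the closure of the union. This set is compact and connected, with smooth boundary. We show that the Hessian of Φ is positive definite on every tangent space of the boundary. The set is then locally convex, and hence convex by the Tietze–Nakajima theorem [15].

At most one coordinate is at least 1. If there is none, the Hessian is positive definite. Otherwise let $x_1\ge1$, and let v ≠ 0 satisfy $\sum_i\varphi'(x_i)v_i=0$. Put

$$V=\sum_{i>1}\varphi''(x_i)v_i^2>0,\qquad \psi(x)=\frac{\varphi'(x)^2}{\varphi''(x)}=\frac{x^2}{1-x^2}.$$

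By Cauchy–Schwarz,

$$\sum_i\varphi''(x_i)v_i^2\ \ge\ V\Big[1-(1-x_1^{-2})\sum_{i>1}\psi(x_i)\Big]. \tag{10}$$

This is positive if $x_1=1$. For $x_1>1$, choose y ∈ [0,1) with $\varphi(y)=\sum_{i>1}\varphi(x_i)$.

On [0,1), ψ is an increasing convex function of φ vanishing at 0, because $d\psi/d\varphi=2/(1-x)^2$. Also ψ is even and φ(|x|) ≤ φ(x). Hence $\sum_{i>1}\psi(x_i)\le\psi(y)$. Next,

$$\varphi(x_1)+\varphi(1/x_1)=\log\frac{(1+x_1)^2}{x_1}-1\ge2\varphi(1)>\varphi(x_1)+\varphi(y).$$

So $y<1/x_1$ and $\psi(y)<1/(x_1^2-1)$. The bracket in (10) is therefore positive, and 𝒪 is convex.

Given S ≻ 0 with eigenvalues $s_i$, there is a unique θ > 0 with $\sum_i\varphi(s_i/\theta)=2\varphi(1)$. The Lagrangian

$$\operatorname{tr}(S\Omega^{-1})+\theta(\log\det\Omega+\operatorname{tr}\Omega^{-1})$$

is a Gaussian negative log-likelihood, minimized over all Ω ≻ 0 at I + S/θ. The constraint is tight at this point, so it solves (1).

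Finally, take S = diag(1+η, 1, η, …, η) and let η ↓ 0. Then θ → 1 and $\omega_2/\omega_m\to2$. ∎

## 5. Examples and Analysis

### 5.1. Comparative methods

- **SPATS [3] and MTSIRL [1]** use $\|\Omega\|_1=R_1(\Omega)$, whatever the regularization parameters. They are sound only because the exact minimizer is diagonal for every S ≻ 0.
- **The mixture of [4]**, without its smoothing term, is $\mu\operatorname{tr}\Omega+(1-\mu)\|\Omega\|_1=R_{1-\mu}(\Omega)$. For m ≥ 4 it is sound exactly when $\mu\le1-\sqrt3/2\approx0.134$.
- **The trace and squared Frobenius penalties [2, 6]** are unsound for m ≥ 3, by Theorem 3.

For an explicit false relation under $R_{1/2}$, take

$$\Omega=\begin{pmatrix}1&1&9\\1&4&0\\9&0&120\end{pmatrix},\qquad I+Z=\begin{pmatrix}1&\frac12&\frac12\\\frac12&1&-\frac13\\\frac12&-\frac13&1\end{pmatrix}.$$

This is a certificate. The matrix S = Ω(I+Z)Ω has $S_{12}=0$, yet the learned correlation between tasks 1 and 2 is 1/2.

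### 5.2. Sampled tasks

**Corollary 1.** *Let the d rows of H be independent with law N(0, Ω\*), where Ω\* ≻ 0.*

*(a) Suppose a penalty (2) has all six thresholds below √3/2 on some four tasks. Then there are Ω\* and i ≠ j with $\Omega^*_{ij}=0$ such that $\hat\Omega(H^TH/d)_{ij}$ converges almost surely to a nonzero limit as d → ∞.*

*(b) Let $\sqrt3/2<\gamma<1$ and $S=H^TH/d+\epsilon I$, with ε > 0, or with ε = 0 and d ≥ m. For every Ω\*, the probability that $R_\gamma$ reports any pair with $\Omega^*_{ij}=0$ is at most*

$$m^2\exp\!\big(-d(4\gamma^3-3\gamma)^2/2\big).$$

*Proof.* Part (a) follows from Theorem 1(a), the law of large numbers and the continuity in Lemma 1.

For (b), $\Omega^*_{ij}=0$ makes $h_i$ and $h_j$ independent isotropic Gaussian vectors. The cosine of their angle exceeds t in magnitude with probability at most $2e^{-dt^2/2}$. Adding εI only reduces $|\rho_{ij}|$. Apply (3) and a union bound. ∎

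## 6. Discussion

The constant √3/2 = cos 30° has a geometric origin. Under the ℓ₁ penalty, a reported relation joins two dual vectors at angle arccos γ. Each task can be turned away from its own dual vector by almost the same angle. These three angles must fit within a right angle. Theorem 1 shows that no other penalty of the form (2) escapes this constraint.

Theorem 4 shows that convexity alone does not prevent exact pattern recovery. The price for spectral penalties is weak sharing: apart from one direction, the learned variances differ by less than a factor of two.

Our results have several limitations. They concern the covariance step with a positive definite Gram matrix, and they make no claim about prediction error. The proof of Theorem 1 uses tasks of very different norms, and for equal norms we settle only the ℓ₁ family. The barrier concerns isolated pairs, so it does not exclude detecting many moderate correlations jointly. Finally, the three families do not exhaust the convex penalties. We do not know whether a nonsmooth additive penalty that couples diagonal and off-diagonal entries can be both sound and complete.

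## 7. Conclusion

For the trace plus a symmetric convex sparsity penalty on at least four tasks, avoiding false relations requires missing all isolated correlations up to √3/2. A weighted ℓ₁ penalty achieves exactly this limit. Smooth additive convex penalties cannot avoid false relations on three or more tasks, while an explicit convex spectral constraint recovers the whole zero pattern.
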